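\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Tr{{\mathsf T}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\def\cB{{\mathcal B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Morse's Conjecture for Algebraic Controllers\\ of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morse conjectured that no smooth controller can stabilize a first-order linear plant without knowing the sign of its input gain. In 1983 Nussbaum refuted this with a transcendental controller, and proved it for rational controllers with a single state. We prove it for all continuous semialgebraic controllers, with any number of states. More generally, such a controller can cope with an unknown sign for a given single-input, single-output plant if and only if a linear controller can. The obstruction comes from having to succeed from every initial state: we also construct one fixed quadratic ODE which, when started at zero, stabilizes every stabilizable and detectable single-input, single-output linear plant of every order.
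\end{abstract}

\section{Introduction}\label{sec:introduction}

Early work on adaptive control sought to identify how little can be known about a plant that is to be stabilized. The simplest test case is $\dot x = ax+bu$, with $a$ and $b\neq0$ unknown. If $b>0$, the polynomial controller $u=-zx$, $\dot z=x^2$ drives $x$ to zero and keeps $z$ bounded, from every initial state. Morse \cite{Morse} conjectured that no smooth controller can do so when the sign of $b$ is unknown. Nussbaum \cite{Nussbaum} gave two answers. The conjecture is false for real-analytic controllers, and it is true for rational controllers whose state is one-dimensional. The first answer started a large literature on oscillating gains such as $z^2\cos z$; see \cite{WB} and the survey \cite{BIR}. To our knowledge, the second has not been extended to two or more states, even for polynomial controllers.

There is good reason to doubt that it should extend, because additional states can take the place of transcendental functions. Hanson and Raginsky \cite{HR} make this the basis of their study of quadratic neural ODEs. They generate $\tanh$, $\ln$, and $\exp$ exactly with auxiliary quadratic states, and they reuse these states over time instead of adding new ones. Their central device is to store logarithms, so that a monomial $\xi^w$ of any degree is produced by the single quadratic equation
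\begin{equation}\label{eq:HR}
\dot y=(w^\Tr\ln\xi)\,y .
\end{equation}
Polynomial adaptive controllers with several parameters have also been designed for minimum-phase plants \cite{NIP}. However, a lifted system need not reproduce the intended function unless it is initialized correctly. The question left by Nussbaum is whether further states can repair a bad initialization.

A parallel line of work concerns plants of higher order. M\aa rtensson \cite{Martensson} showed that it suffices to know the order of a stabilizing linear regulator. Byrnes, Helmke, and Morse \cite{BHM} showed that such information is essentially necessary for smooth time-invariant controllers whose state has to converge. Miller \cite{Miller} dispensed with it by using a finite-dimensional time-varying controller that switches among countably many compensators.

In this paper we study these problems, which \cite{HR} does not consider. Section~\ref{sec:model} defines the controllers, and Section~\ref{sec:main} contains the results and their proofs. The first theorem proves Morse's conjecture for continuous semialgebraic controllers of every dimension. Two plants suffice for the obstruction, and they may have any order. Here an equation resembling \eqref{eq:HR} provides a reference velocity that treats monomials of all degrees alike, and a degree argument forces the closed loop to align with it somewhere. The second theorem uses auxiliary quadratic states, as in \cite{HR}, to show that, with a prescribed initial state, a single quadratic ODE achieves what Miller's switching controller does for single-input, single-output plants.

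The first proof passes through the existence of a non-oscillating orbit and relies on the theory of Hardy fields of Aschenbrenner, van den Dries, and van der Hoeven \cite{ADH,ADHicm,ADHmax}. The idea that topology forces distinguished orbits is not new. Brunella \cite{Brunella} used desingularization and index arguments to find an orbit approaching any isolated zero of an analytic field in $\R^3$. The recent preprint \cite[Cor.~8.4]{Sinks} obtains such an orbit, lying in a Hardy field, for polynomial fields in every odd dimension. We need a statement at infinity for fields that are only continuous and semialgebraic, and we prove it in full.

\section{Model description}\label{sec:model}

We consider plants $\dot x=Ax+Bu$, $y=Cx$, with state $x\in\R^n$ and scalar input $u$, in feedback with a controller
\begin{equation}\label{eq:controller}
\dot z=g(y,z),\qquad u=f(y,z),\qquad z\in\R^m .
\end{equation}
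A set is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{p>0\}$ with $p$ a real polynomial, and a map is semialgebraic if its graph is. We call the controller \emph{algebraic} if $f$ and $g$ are continuous and semialgebraic. This class contains polynomials, rational functions without real poles, rational powers $|\cdot|^r$ with $r>0$, saturations, ReLU networks, and all their compositions.

The controller \emph{stabilizes the plant from $z_0$} if, for every $x(0)$, each maximal closed-loop solution with $z(0)=z_0$ exists on $[0,\infty)$, has $z$ bounded, and satisfies $x(t)\to0$. It \emph{globally stabilizes} the plant if it does so from every $z_0\in\R^m$. The latter is the requirement in Morse's problem as formulated in \cite{Nussbaum}.

A \emph{quadratic controller} is the special case
\begin{equation}\label{eq:quadratic}
\dot z_i=\sum_j a_{ij}(y)z_j+\sum_{j,k}q_{ijk}z_jz_k+b_i(y),\quad u=c^\Tr z,
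\end{equation}
where $q_{ijk}$ and $c$ are constant and $a_{ij},b_i$ are affine in $y$. This is the model of \cite{HR}, with the measured output in place of the open-loop controls.

\section{Main results}\label{sec:main}

The first four lemmas show that a continuous semialgebraic vector field without zeros has an orbit along which no polynomial oscillates. From this we derive the impossibility result (Theorem~\ref{thm:morse}) and two exact characterizations (Corollary~\ref{cor:exact}). Two further lemmas lead to the universal quadratic controller (Theorem~\ref{thm:universal}).

We start from an equation that resembles \eqref{eq:HR}, except that the logarithms evolve as well. If each coordinate obeys $\dot\xi_j=\xi_j\ln|\xi_j|$, then every monomial $y=\xi^w$ obeys
\begin{equation}\label{eq:log}
\dot y=(w^\Tr\ln|\xi|)\,y=y\ln|y| ,
\end{equation}
whatever its degree. Up to a bounded relative error, the same law can be imposed on finitely many arbitrary polynomials. Throughout, $0\ln0=0$.

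\begin{lemma}\label{lem:velocity}
Let $\cP$ be a finite set of real polynomials on $\R^n$. There is $K\ge1$ such that for every $\xi\in\R^n$ some $v\in\R^n$ satisfies
\begin{equation}\label{eq:admissible}
\big|\nabla p(\xi)\cdot v-p(\xi)\ln|p(\xi)|\big|\le K|p(\xi)|\quad\forall p\in\cP .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\cP$ contains the coordinate functions and does not contain $0$. Let $U\subset\R^n$ be the dense open set where no member of $\cP$ vanishes. Apply embedded resolution of singularities \cite{Hironaka} to the union of the hyperplane at infinity and the hypersurfaces $\{p=0\}$ in projective space. This gives a compact real-analytic manifold $M$ and an analytic map $\pi:M\to\R{\mathbb P}^n$ whose image contains $U$. Near each point of $M$ there are coordinates $\zeta$ in which
\[
p\circ\pi=h_p(\zeta)\,\zeta^{w_p},\qquad w_p\in{\mathbb Z}^n,\quad p\in\cP,
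\]
with $h_p$ analytic and nowhere zero. The coordinates that occur with a nonzero exponent do not vanish on $\pi^{-1}(U)$. Cover $M$ by finitely many compact boxes in such charts.

For $\xi=\pi(\zeta)\in U$, put $\omega_j=\zeta_j\ln|\zeta_j|$ and $v=D\pi(\zeta)\omega$. By \eqref{eq:log},
\[
\frac{\nabla p(\xi)\cdot v}{p(\xi)}-\ln|p(\xi)|
=\frac{\nabla h_p(\zeta)\cdot\omega}{h_p(\zeta)}-\ln|h_p(\zeta)| .
\]
The right-hand side is bounded on each box, which proves \eqref{eq:admissible} on $U$ with a uniform $K$.

Any other $\xi$ is a limit of points of $U$. The associated vectors $v$ are bounded, by \eqref{eq:admissible} for the coordinate functions, and any accumulation point of them satisfies \eqref{eq:admissible} at $\xi$.
\end{proof}

From now on let $\rho(\xi)=|\xi|^2$.

\begin{lemma}\label{lem:align}
Let $V:\R^n\to\R^n$ be continuous and nowhere zero. Let $\cP$ contain $\rho$ and the coordinate functions, and let $K$ be given by Lemma~\ref{lem:velocity}. If $R>0$ and $\ln R^2>K$, then there are $\xi$ with $|\xi|=R$ and $\mu>0$ such that $v=\mu V(\xi)$ satisfies \eqref{eq:admissible}.
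\end{lemma}

\begin{proof}
On the sphere $S=\{|\xi|=R\}$, the solutions $v$ of \eqref{eq:admissible} are uniformly bounded. Taking $p=\rho$ shows that they satisfy
\begin{equation}\label{eq:outward}
2\,\xi\cdot v\ge R^2(\ln R^2-K)>0 .
\end{equation}
Cover $S$ by finitely many $\epsilon$-balls centered on $S$, choose a solution at each center, and combine these vectors by a subordinate partition of unity. The inequalities \eqref{eq:admissible} are convex in $v$ and have uniformly continuous coefficients on $S$. The resulting continuous field $Y_\epsilon$ therefore satisfies them up to an additive error that tends to zero uniformly with $\epsilon$. In particular, $\xi\cdot Y_\epsilon>0$ for small $\epsilon$.

Suppose that $Y_\epsilon$ is nowhere a positive multiple of $V$. Then the linear homotopies from $V$ to $-Y_\epsilon$ and from $-Y_\epsilon$ to $-\xi$ have no zeros on $S$. Since $V$ extends without zeros to the ball, the antipodal map of $S$ would be null-homotopic, which is false.

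Hence $Y_\epsilon(\xi_\epsilon)=\mu_\epsilon V(\xi_\epsilon)$ for some $\xi_\epsilon\in S$ and $\mu_\epsilon>0$. The $\mu_\epsilon$ are bounded because $\min_S|V|>0$. At an accumulation point $(\xi,\mu)$ as $\epsilon\to0$, the vector $\mu V(\xi)$ satisfies \eqref{eq:admissible}, and \eqref{eq:outward} gives $\mu>0$.
\end{proof}

To treat all polynomials at once we will work in an ultrapower $\R^*$ of $\R$. This is a real closed field to which $\ln$ and $\exp$ extend, with their usual identities and inequalities. Let $\C^*=\R^*(\mathrm i)$, and let $\cO\supset\R$ be a convex subring of $\R^*$. For $c,d\in\C^*$, write $c\equiv d$ if $|c-d|\in\cO$. Given a derivation $\partial$ from a subfield of $\C^*$ into $\C^*$, call an element $c$ of that subfield \emph{logarithmic} if $c=0$ or
\[
\partial c/c\equiv\ln|c| .
\]
Products and quotients of logarithmic elements are logarithmic. The next lemma shows that the property also survives the solution of algebraic equations.

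\begin{lemma}\label{lem:algebraic}
Let $F_0\subset\C^*$ be a field, let $L\subset\C^*$ be its algebraic closure, and let $\partial:L\to\C^*$ be a derivation. If every element of $F_0$ is logarithmic, then so is every element of $L$.
\end{lemma}

\begin{proof}
By Zorn's lemma there is a maximal field $E$, with $F_0\subset E\subset L$, that consists of logarithmic elements. Suppose that $E\ne L$, and let $d\ge2$ be the least degree over $E$ of an element of $L\setminus E$. Then every nonzero polynomial over $E$ of degree less than $d$ splits over $E$.

Let $c$ have degree $d$ and minimal polynomial $P$. Among $0$ and the roots of $P'$, all of which lie in $E$, let $r$ be nearest to $c$. Put $s=c-r\ne0$ and
\[
Q(X)=P(r+X)=\sum_{k=0}^dq_kX^k .
\]
The roots $r_1,\dots,r_{d-1}$ of $Q'$ satisfy $|s|\le|s-r_j|$, and hence $|r_j|\le2|s-r_j|$. Therefore
\[
\sum_{k\ge1}k|q_k||s|^{k-1}\le d\prod_j(|s|+|r_j|)\le3^{d-1}|Q'(s)| .
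\]
The numbers $\nu_k=q_ks^k/(sQ'(s))$ thus satisfy
\[
\sum_k\nu_k=0,\qquad\sum_kk\nu_k=1,\qquad|\nu_k|\le3^{d-1},
\]
where the bound on $\nu_0$ follows from the first identity. Apply $\partial$ to $Q(s)=0$ and use $\ln|q_k|=\ln|\nu_k|+\ln|sQ'(s)|-k\ln|s|$. Summing over those $k$ with $q_k\neq0$, we obtain
\begin{align*}
\frac{\partial s}{s}&=-\sum_k\nu_k\frac{\partial q_k}{q_k}\equiv-\sum_k\nu_k\ln|q_k|\\
&=\ln|s|-\sum_k\nu_k\ln|\nu_k|\equiv\ln|s| .
\end{align*}
The choice of $r$ also gives $|s|\le|c|$ and $|r|\le2|c|$. Since $c=s+r$,
\[
\frac{\partial c}{c}\equiv\ln|c|+\frac sc\ln\Big|\frac sc\Big|+\frac rc\ln\Big|\frac rc\Big|\equiv\ln|c| .
\]

So every element of degree $d$ is logarithmic. Each element of $E(c)$ is a polynomial in $c$ of degree less than $d$. It is therefore the product of an element of $E$ and of factors $c-b$ with $b\in E$, each of which has degree $d$. Thus $E(c)$ consists of logarithmic elements, contradicting maximality.
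\end{proof}

We now recall what we need about Hardy fields. A \emph{Hardy field} is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Each of its elements has an eventually constant sign, and this orders the field.

A \emph{pre-$H$-field} \cite[Sec.~10.5]{ADH} is an ordered field with a derivation $c\mapsto c'$ and a convex valuation ring $\cO$ that satisfies the following conditions, where $c\prec d$ means $d\notin c\,\cO$:
\begin{itemize}
\item[(H1)] if $c>\cO$, then $c'>0$;
\item[(H2)] if $c\in\cO$ and $0\ne d\prec1$, then $c'\prec d'/d$.
\end{itemize}
The derivation is \emph{small} if $c\prec1$ implies $c'\prec1$. Among pre-$H$-fields are the \emph{$H$-closed fields}, about which we use only three facts.
\begin{itemize}
\item[(F1)] Every pre-$H$-field embeds, as an ordered valued differential field, in an $H$-closed field \cite[Sec.~10.5]{ADH}, \cite[Sec.~2]{ADHicm}.
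\item[(F2)] The theory of $H$-closed fields with small derivation is complete. It eliminates quantifiers once inversion and two definable unary predicates $\Lambda,\Omega$ are added to the language \cite[16.6.3 and 16.0.1]{ADH}.
\item[(F3)] Every maximal Hardy field contains $\R$ and is $H$-closed with small derivation \cite{ADHmax}.
\end{itemize}
For a constant $c$, both $\Lambda(c)$ and $\Omega(c)$ are equivalent to $c\le0$. This holds in the field of transseries by the description in \cite[Sec.~2]{ADHicm}, and hence in every model of the complete theory in (F2). Consequently, two such models that contain $\R$ among their constants have $\R$ as a common substructure, and so they satisfy the same sentences with real parameters.

\begin{lemma}\label{lem:orbit}
Let $V:\R^n\to\R^n$ be continuous, semialgebraic, and nowhere zero. Then $\dot\xi=V(\xi)$ has a solution on some interval $[0,T)$, $T\le\infty$, such that $|\xi(t)|\to\infty$ as $t\to T$ and, for every semialgebraic set $S$, either $\xi(t)\in S$ for all $t$ near $T$ or $\xi(t)\notin S$ for all $t$ near $T$.
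\end{lemma}

\begin{proof}
\textbf{Step 1} (all polynomials at once): Consider the pairs $\iota=(\cP,j)$, where $j\in\mathbb N$ and $\cP$ is a finite set of polynomials containing $\rho$ and the coordinates. They form a directed set. Let $K_\iota$ be the constant of Lemma~\ref{lem:velocity}, and let $\exp_j$ be the $j$-fold iterate of $\exp$. Lemma~\ref{lem:align} gives $\xi_\iota$ and $\mu_\iota>0$ such that $\rho(\xi_\iota)>\exp_j(K_\iota)$ and $\mu_\iota V(\xi_\iota)$ satisfies \eqref{eq:admissible} at $\xi_\iota$.

Form $\R^*$ with an ultrafilter that contains every tail of the directed set. Let $K$, $a$, and $\mu$ be the classes of $(K_\iota)$, $(\xi_\iota)$, and $(\mu_\iota)$, and put
\[
\cO=\{c\in\R^*:|c|\le\exp_j(K)\text{ for some }j\in\mathbb N\}.
\]
This is a convex subring that contains $\R$ and is closed under $\exp$. We have $\rho(a)>\cO$, and for \emph{every} real polynomial $p$,
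\begin{equation}\label{eq:ultra}
\big|\mu\nabla p(a)\cdot V(a)-p(a)\ln|p(a)|\big|\le K|p(a)| .
\end{equation}

\noindent\textbf{Step 2} (a derivation): By \eqref{eq:ultra}, $p(a)=0$ implies $\nabla p(a)\cdot V(a)=0$. Hence $\partial p(a):=\mu\nabla p(a)\cdot V(a)$ is a well-defined derivation from $\R[a]$ to $\R^*$, and it vanishes on $\R$. It extends uniquely to $\R(a)$ and then, with values in $\C^*$, to the algebraic closure of $\R(a)$. By \eqref{eq:ultra} and Lemma~\ref{lem:algebraic}, all elements of that closure are logarithmic.

Let $F$ be the real closure of $\R(a)$ in $\R^*$. Since $V$ is semialgebraic, $V(a)\in F^n$. Thus $\mu^{-1}\partial$ maps $\R(a)$ into $F$, and differentiating minimal polynomials shows that it maps $F$ into $F$.

\noindent\textbf{Step 3} (a pre-$H$-field): Let $c,d\in F$. If $c>\cO$, then $\ln c>\cO$ because $\cO$ is closed under $\exp$, and so $\partial c>0$. If $c\in\cO$, then $\partial c\equiv c\ln|c|\equiv0$. If $0\ne d\prec1$, then $\partial d/d\equiv\ln|d|\notin\cO$. These facts give (H1) and (H2) for $\partial$, and both conditions are unchanged when $\partial$ is multiplied by a positive element.

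Put $\phi=\mu/\partial\rho(a)$, which is a positive element of $F$, and define $c'=\phi\mu^{-1}\partial c$. With the valuation ring $\cO\cap F$, the field $F$ is now a pre-$H$-field in which
\begin{equation}\label{eq:system}
\phi>0,\qquad\rho(a)'=1,\qquad a'=\phi V(a).
\end{equation}

\noindent\textbf{Step 4} (a real orbit): Embed $F$ in an $H$-closed field by (F1). The derivation of that field is small, since (H2) with $d=1/\rho(a)$ gives $c'\prec1/\rho(a)\prec1$ for all $c\prec1$. The graph of $V$ is described by real polynomial inequalities, so the solvability of \eqref{eq:system} is a sentence with real parameters. By (F2), (F3), and the observation following them, \eqref{eq:system} has a solution $a(s),\phi(s)$ in a maximal Hardy field.

The relations \eqref{eq:system} then hold pointwise for all $s\ge s_0$, for some $s_0$. In particular $\rho(a(s))\to\infty$. In the time variable $t=\int_{s_0}^s\phi$, the curve $a$ solves $\dot\xi=V(\xi)$. Every real polynomial in $a(s)$ belongs to the Hardy field and so has an eventually constant sign, which proves the last assertion.
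\end{proof}

We can now prove the first main result. It allows the controller to measure the whole state, and so it covers every choice of $C$.

\begin{theorem}\label{thm:morse}
Let $A\in\R^{n\times n}$ have a real eigenvalue $\lambda\ge0$, and let $B\in\R^n$. Suppose that the convex hull of $(\kappa_1,b_1),\dots,(\kappa_N,b_N)\in\R^n\times\R$ contains zero. Then for every algebraic controller, of any dimension, at least one of the plants
\begin{equation}\label{eq:family}
\dot x=Ax+B(\kappa_i^\Tr x+b_iu),\qquad y=x,
\end{equation}
has a maximal closed-loop solution along which $x$ is bounded away from zero. In particular, no algebraic controller globally stabilizes both $\dot x=x+u$ and $\dot x=x-u$.
\end{theorem}

\begin{proof}
Choose a real vector $\ell\ne0$ with $\ell^\Tr A=\lambda\ell^\Tr$ and $\ell^\Tr B\ge0$. Put
\[
h_i(x,z)=\kappa_i^\Tr x+b_if(x,z),\qquad h=\max_ih_i .
\]
A convex combination of the $h_i$ vanishes identically, so $h\ge0$. On the half-space $H=\{(x,z):\ell^\Tr x>0\}$, consider the continuous semialgebraic field
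\[
V(x,z)=\big(Ax+Bh(x,z),\ g(x,z)\big).
\]
The function $\ell^\Tr x$ is nondecreasing along its solutions. The semialgebraic sets $S_i=\{h=h_i\}$ cover $H$, and on $S_i$ the field $V$ coincides with the $i$th closed loop.

If $V$ has a zero in $H$, that point is an equilibrium of one of the closed loops with $x\ne0$, and we are done. Otherwise, take linear coordinates whose first member is $s=\ell^\Tr x$, and replace $s$ by $s-1/s$. This is a semialgebraic diffeomorphism from $H$ onto $\R^{n+m}$, and Lemma~\ref{lem:orbit} applies to the image of $V$.

We obtain a solution of $V$ that eventually leaves every compact subset of $H$ and eventually stays in a single set $S_i$. A tail of it solves the $i$th closed loop and satisfies $\ell^\Tr x\ge c>0$. Because of this lower bound, the tail must tend to infinity in $\R^{n+m}$, so it is a maximal solution.
\end{proof}

\begin{remark}
The proof does not use the requirement that $z$ be bounded. By counting $t$ as a controller state, we see that the conclusion also holds, for some initial time, when $f$ and $g$ are continuous semialgebraic functions of $(t,y,z)$.
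\end{remark}

For two natural classes of problems, Theorem~\ref{thm:morse} is the only obstruction.

\begin{corollary}\label{cor:exact}
(a) Let $(A,B,C)$ be stabilizable and detectable, with scalar input and output. An algebraic controller that globally stabilizes both $(A,B,C)$ and $(A,-B,C)$ exists if and only if $A$ has no real eigenvalue $\lambda\ge0$. In that case a linear one exists.

(b) Let $\Sigma\subset\R^2$ be nonempty. An algebraic controller that globally stabilizes $\dot x=ax+bu$, $y=x$, for all $(a,b)\in\Sigma$ exists if and only if the convex hull of $\Sigma$ contains no point $(a,0)$ with $a\ge0$. In that case a rational one with $m=1$ exists.
\end{corollary}

\begin{proof}
Necessity in (a) is Theorem~\ref{thm:morse} with $\kappa_i=0$ and $b_i=\pm1$. For necessity in (b), suppose that $(\bar a,0)$, with $\bar a\geq 0$, is a convex combination of points $(a_i,b_i)\in\Sigma$, and take $A=\bar a$, $B=1$, $\kappa_i=a_i-\bar a$.

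Sufficiency in (a) is classical. If the transfer function is zero, then $A$ is Hurwitz. Otherwise write it as $N/D$, with $N$ and $D$ coprime in the ring of proper stable rational functions. A unit of this ring can meet finitely many conjugate-symmetric Hermite interpolation conditions with nonzero values in the closed right half-plane, including $\infty$, provided that the values prescribed on $[0,\infty]$ have one sign \cite{YBL,Vidyasagar}. Since $D$ has no zero on $[0,\infty]$, there is a unit $U$ such that $X=(U-1)/(2N)$ and $Y=(U+1)/(2D)$ belong to the ring. Then $YD+XN=U$ and $YD-XN=1$ are units, and $Y(\infty)\ne0$. A minimal realization of $-X/Y$ stabilizes both plants.

For sufficiency in (b), take $\dot z=x^2$ and $u=\Gamma(z)x$. Then
\begin{equation}\label{eq:energy}
\tfrac12x(t)^2=\tfrac12x(0)^2+\int_{z(0)}^{z(t)}\big(a+b\Gamma(s)\big)\,ds .
\end{equation}
Suppose that the integral is unbounded below as its upper limit increases. Then $z$ and $x$ are bounded and $x,\dot x\in L^2$, so $x\to0$. It remains to choose a suitable $\Gamma$.

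Separating the convex hull from the ray gives $(p,q)\ne0$ with $p\ge0$ and $pa+qb\le0$ on $\Sigma$. If $p=0$, we may assume that $b\ge0$ on $\Sigma$, after changing the sign of $u$. Since $b=0$ forces $a<0$, the choice $\Gamma(s)=-s$ works. If $p>0$, the points of $\Sigma$ with $pa+qb=0$ all have $b\ne0$ of the same sign, because zero is not in the convex hull. We may assume this sign to be positive, and then $\Gamma(s)=q/p-s/(1+s^2)$ works.
\end{proof}

\begin{remark}
The set of bad initial controller states can be a single point. Let $z\in\C=\R^2$, and lift a Nussbaum gain to the polynomial controller $\dot z=(1+\mathrm i)x^2z$, $u=x\operatorname{Re}z$. Then $z=z(0)e^{(1+\mathrm i)k}$ with $k=\int_0^tx^2$. The argument following \eqref{eq:energy}, applied to $k$, shows that every first-order plant with $b\ne0$ is stabilized from every $z(0)\ne0$.
\end{remark}

We next show how much becomes possible when the initial state is prescribed, as it is in \cite{HR}. The plan is to trade the order of a linear regulator for a long sequence of piecewise-constant gains, and to generate those gains with a fixed number of quadratic states. For $\vartheta\in\R^4$, define
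\begin{align*}
\varphi(s)&=2\arctan\frac{\sin s}{1+e^{-\vartheta_4}+\cos s},\quad\sigma(s)=\frac{s-\varphi(s)}{2\pi},\\
G(\vartheta;t)&=\vartheta_1\sin\big(\vartheta_2\exp\sigma(\vartheta_3\varphi(t))\big).
\end{align*}
The function $G$ depends on $t$ only through $\cos t$ and $\sin t$, and $|G|\le|\vartheta_1|$. The use of Kronecker's theorem in the next lemma follows the universal formulas of \cite{Boshernitzan,Yarotsky}.

\begin{lemma}\label{lem:waveform}
The functions $G(\vartheta;\cdot)$ are dense in $L^1(-\pi,\pi)$.
\end{lemma}

\begin{proof}
As $\vartheta_4\to\infty$, we have $\varphi(s)\to s-2\pi j$ and $\sigma(s)\to j$, locally uniformly on $((2j-1)\pi,(2j+1)\pi)$. Let $\vartheta_3=2J+1$ be an odd positive integer, and divide $(-\pi,\pi)$ into equal open intervals $I_{-J},\dots,I_J$. Then $G$ converges boundedly to $\vartheta_1\sin(\vartheta_2e^j)$ on $I_j$.

The numbers $e^j$ are rationally independent, so the vectors $(\vartheta_2e^j)_j$ are dense modulo $2\pi$ by Kronecker's theorem. Hence the closure of the family contains every step function on this partition, for every $J$.
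\end{proof}

The next lemma combines this with the generalized sample-and-hold principle of \cite{Kabamba}; compare \cite{Miller}. For $\theta=(\theta^1,\theta^2,\theta^3)\in\R^{12}$, put
\begin{equation}\label{eq:gains}
\alpha=G(\theta^1;t),\quad\beta=G(\theta^2;t),\quad\gamma=G(\theta^3;t).
\end{equation}

\begin{lemma}\label{lem:periodic}
Let $(A,B,C)$ be stabilizable and detectable, with scalar input and output. For some $\theta\in\R^{12}$, the following periodic system, with $\eta\in\R$, is exponentially stable:
\begin{equation}\label{eq:periodic}
\dot x=Ax+B\gamma\eta,\qquad\dot\eta=\alpha\eta+\beta Cx .
\end{equation}
\end{lemma}

\begin{proof}
Let $T=2\pi/q$, where the integer $q$ is so large that $AT$ equals the logarithmic power series in $e^{AT}-I$. Every eigenvector of $e^{AT}$ is then an eigenvector of $A$. Thus $(C,e^{AT})$ is detectable in discrete time, and so is its restriction to the reachable subspace $\mathcal R$ of $(A,B)$. Choose $v\in\mathcal R$ such that $e^{AT}+vC$ is Schur stable on $\mathcal R$. On $\R^n/\mathcal R$ this map acts as $e^{AT}$, which is Schur stable there by stabilizability. So it is Schur stable on $\R^n$.

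Write $v=\int_0^Te^{A(T-t)}B\gamma_0(t)\,dt$ with $\gamma_0$ continuous. Consider $T$-periodic gains with three segments, on each of which the unnamed gains are zero:
\begin{itemize}
\item $\alpha=-\epsilon^{-2}$ on $[0,\epsilon)$, which clears $\eta$;
\item $\beta=\epsilon^{-1}$ on $[\epsilon,2\epsilon)$, which stores the output;
\item $\gamma=\gamma_0$ on $[2\epsilon,T)$, which applies the correction.
\end{itemize}
As $\epsilon\to0$, the time-$T$ map of \eqref{eq:periodic} tends to
\[
(x,\eta)\mapsto\big((e^{AT}+vC)x,\ Cx\big),
\]
so it is Schur stable for some $\epsilon>0$. By Gronwall's inequality, the time-$2\pi$ map depends continuously on the gains in the $L^1$ norm. Lemma~\ref{lem:waveform} completes the proof.
\end{proof}

\begin{theorem}\label{thm:universal}
There is a single quadratic controller \eqref{eq:quadratic} that stabilizes, from $z(0)=0$, every stabilizable and detectable linear plant of any order with scalar input and output.
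\end{theorem}

\begin{proof}
\textbf{Step 1} (filter): Let $\dot w=-w+y$ with $w(0)=0$. The plant with state $(x,w)$ and output $w$ is stabilizable, since the filter is stable. It is detectable, since an eigenvector with $w=0$ must have $Cx=0$. In Steps 2 and 3, $(A,B,C)$ and $x$ refer to this extended plant, so that $w=Cx$.

\noindent\textbf{Step 2} (search): We move $\theta$ slowly along a dense curve, as in \cite{Martensson}. With the gains \eqref{eq:gains}, let
\begin{align*}
\dot\eta&=\alpha\eta+\beta w,&\eta(0)&=0,&u&=\gamma\eta,\\
\dot k&=w^2+u^2+\eta^2,&k(0)&=e,&s&=\ln\ln k,
\end{align*}
and let the twelve components of $\theta$ be
\[
\theta_j(s)=\frac{\sin(e^js)}{1+e^{-s}+\cos(e^js)} .
\]
All the gains are bounded in absolute value by $e^s=\ln k$.

For every open ball $\cB\subset\R^{12}$ there are $\delta>0$ and arbitrarily large $s_0$ such that
\begin{equation}\label{eq:dwell}
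\theta([s_0,s_0+\delta])\subset\cB .
\end{equation}
To see this, take a compact box in $(-\pi,\pi)^{12}$, with nonempty interior, that is mapped into $\cB$ by the componentwise function $\tan(\cdot/2)$. By Kronecker's theorem, the point $(e^js)_j$ lies in this box modulo $2\pi$ during arbitrarily late intervals of a fixed length. On those intervals, $\theta_j(s)-\tan(e^js/2)\to0$ as $s\to\infty$.

\noindent\textbf{Step 3} (convergence): Fix the plant and $x(0)$, and consider the maximal solution. Let $\theta^*$ be given by Lemma~\ref{lem:periodic}, and put $X=(x,\eta)$. There is a periodic positive definite $C^1$ matrix $P(t)$ with $\frac d{dt}X^\Tr PX=-|X|^2$ along \eqref{eq:periodic} for $\theta=\theta^*$. By continuity and periodicity of $G$, there is a ball $\cB$ around $\theta^*$ such that
\begin{equation}\label{eq:lyapunov}
\tfrac d{dt}X^\Tr PX\le-\tfrac12|X|^2\quad\text{whenever }\theta(s(t))\in\cB .
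\end{equation}
The constants $c_i$ below depend only on the plant, $x(0)$, $P$, and $\cB$.

Choose $L$ so that $A-LC$ is Hurwitz. Then
\begin{equation}\label{eq:injection}
\dot x=(A-LC)x+Lw+Bu ,
\end{equation}
and the Cauchy--Schwarz inequality gives $|x|^2\le c_1k$. Also $\frac d{dt}\eta^2\le3\dot k\ln k$. Hence $|X|^2\le c_2k\ln k$ at all times.

Suppose that $k$ is unbounded. Take $s_0$ as in \eqref{eq:dwell}, let $t_0<t_1$ be times at which $s=s_0$ and $s=s_0+\delta$, and put $k_0=k(t_0)$. On $[t_0,t_1]$ we have $\theta\in\cB$, and so $\dot k\le c_3|X|^2$. Integrating \eqref{eq:lyapunov} gives
\[
k_0^{\exp\delta}-k_0=k(t_1)-k(t_0)\le c_4|X(t_0)|^2\le c_5k_0\ln k_0 .
\]
This fails for large $s_0$. Thus $k$ and $X$ are bounded, and the solution exists for all $t\geq 0$. Moreover $w,u\in L^2$, so \eqref{eq:injection} gives $x\to0$.

\noindent\textbf{Step 4} (lifting): Generate $\cos t$ and $\sin t$ by a harmonic oscillator. The gains are computed from $k\ge e$, $\cos t$, and $\sin t$ by a fixed finite sequence of operations. Each operation is a polynomial, $\exp$, $\sin$, $\cos$, $\arctan$, or the logarithm or reciprocal of a positive quantity. Introduce a state for each intermediate value. Include both $\sin h$ and $\cos h$ when either occurs, include $1/h$ when $\ln h$ occurs, and include $1/(1+h^2)$ when $\arctan h$ occurs.

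The derivatives $\dot k$ and $\dot\eta$ are polynomials in these states. By the chain rule and induction along the sequence, so are the derivatives of all the new states. The controller thus takes the form
\[
\dot\zeta=p(\zeta)+y\,(1,0,\dots,0)^\Tr,\qquad u=\gamma\eta,
\]
where $\zeta_1=w$, the map $p$ is polynomial, and $\zeta(0)$ is fixed.

Let $d\ge2$ bound the degree of $p$, and let $z$ list the monomials in $\zeta$ of degrees $1,\dots,d$, as in the standard reduction to quadratic form \cite{Carothers}. Each $\dot z_i$ is a polynomial in $\zeta$ of degree at most $2d-1$, plus $y$ times a polynomial of degree at most $d-1$. It therefore has the form \eqref{eq:quadratic}. The input $u$ is one of the coordinates of $z$ and vanishes at $t=0$, so the form is preserved when we translate $z(0)$ to zero.

By uniqueness for polynomial ODEs, the closed-loop solution is the lift of the one in Step 3. Every $z_i$ is a continuous function of $(w,\eta,k,\cos t,\sin t)$ on $\{k\ge e\}$, so $z$ is bounded.
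\end{proof}

\section{Conclusion}

We have proved that Morse's conjecture holds for algebraic controllers in every dimension. A continuous controller on $\R^m$ that solves his problem must therefore contain a nonlinearity that is not semialgebraic, however many states it has. When the controller may be initialized, the situation is reversed, and one quadratic ODE suffices for all stabilizable and detectable single-input, single-output linear plants. This is consistent with \cite{BHM}, since the controller state in Theorem~\ref{thm:universal} starts from a prescribed point and does not converge.

Some questions remain. We have not minimized the dimension in Theorem~\ref{thm:universal}, and its proof gives no useful bound on transients and no robustness to noise. The proof of Theorem~\ref{thm:morse} joins several closed loops into one continuous vector field, which relies on the uncertainty entering through a single channel. We do not know which families of multi-input plants admit a globally stabilizing algebraic controller.

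\end{document}
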